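# Mean Square Regret and Partial Identification with More Than Two Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two treatments and partially identified welfare, the minimax mean square regret rule of Kitagawa, Lee and Qiu (2023) is logistic and always uses both treatments. We ask what replaces it when there are $K$ treatments. We find a thresholded rule, different from the multinomial logit, that always uses at least two treatments and gives the less promising ones to nobody. It is the unique finite-sample minimax rule whenever $K+k/\sigma$ exceeds an absolute constant, where $k\ge0$ measures the size of the identified set and $\sigma$ is the common standard error. As $K$ grows with $k/\sigma$ fixed, the expected number of treatments it uses in the least favorable state tends to $e$.

## 1 Introduction

A planner who uses an experiment to assign treatments faces sampling error, and often also doubts whether the results carry over to the target population. Following Manski (2004), such decisions are commonly judged by worst-case expected regret. Kitagawa, Lee and Qiu (2022) propose mean square regret instead, which also penalizes the variance of regret. Kitagawa, Lee and Qiu (2023, henceforth KLQ) solve the resulting minimax problem for a binary treatment whose effect is partially identified. Their rule gives each treatment a positive share, equal to the posterior probability that it is the better one under a least favorable prior.

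Many trials have more than two arms. Does aversion to large regret then lead the planner to use every treatment? Do the shares still match posterior probabilities? Table 1 previews our answers.

| Minimax mean square regret rule | two treatments (KLQ) | more treatments (**this paper**) |
|---|---|---|
| always splits the population | yes | yes |
| always uses every treatment | yes | no |
| matches posterior probabilities | yes | no |

*Table 1: Properties of the minimax rule. The last column refers to the range covered by Theorem 3.1.*

Let $\hat\theta_{e,j}$ be the estimated mean outcome of treatment $j$, with standard error $\sigma$. Our rule gives treatment $j$ the share

$$\max\left\{0,\ 1-\lambda\exp\left(-a^*\hat\theta_{e,j}/\sigma\right)\right\},\tag{1.1}$$

where $\lambda$ makes the shares sum to one and $a^*$ solves a scalar maximization problem. For $K=2$ this is the rule of KLQ.

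We prove that (1.1) is exactly and uniquely minimax for all $(K,k/\sigma)$ outside a bounded set. For all but finitely many $K$, this solves the problem for every $k$ and $\sigma$, including point identification. For each remaining $K$ and each $k>0$, it solves the problem once the experiment is large enough. Our proof gives no numerical bound on the exceptional set, and we do not determine the minimax rule there.

The candidate least favorable prior is easy to guess: one treatment is good and the rest are equally bad. The work lies in verifying it. In KLQ, Nature's best response reduces to a search over one variable. Here Nature chooses $K-1$ gaps. The risk is not concave in them, and the rule has a kink wherever a treatment is dropped. We show that at any global maximum of an upper bound on the risk, the first-order conditions for the largest and smallest gaps are incompatible unless those gaps coincide.

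Our work is related to the literature on mean regret under partial identification. For two treatments, Stoye (2012), Yata (2021) and Montiel Olea, Qiu and Stoye (2023) give finite-sample solutions, and Montiel Olea, Qiu and Stoye (2026) give local asymptotic ones. For many treatments, Stoye (2007) takes the identified set as known. Masten (2023), Chen and Guggenberger (2025) and Guggenberger and Huang (2025) study finite samples, the last numerically. We know of no earlier exact minimax rule for mean square regret with more than two treatments, even under point identification. States with one good treatment are the *slippage* configurations of Paulson (1952) and Bechhofer (1954). Thresholded allocations are familiar as water-filling, and Martins and Astudillo (2016) use a linear one as an alternative to the multinomial logit.

Section 2 describes the model, Section 3 presents the results, and Section 4 concludes. Proofs are in the appendices.

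## 2 Setup

There are $K=n+1\ge3$ treatments, labelled $0,\dots,n$. Treatment $j$ has mean outcome $\theta_{t,j}$ in the target population and $\theta_{e,j}$ in the experimental population. The planner observes

$$\hat\theta_e\sim N(\theta_e,\sigma^2I_K),$$

with $\sigma>0$ known. Each treatment effect differs between the two populations by at most a known $k\geq0$, so the parameter space is

$$\Theta:=\left\{(\theta_e,\theta_t)\in\mathbb R^{2K}:\ |(\theta_{t,i}-\theta_{t,j})-(\theta_{e,i}-\theta_{e,j})|\le k\text{ for all }i,j\right\}.$$

Write $\kappa:=k/\sigma$. A rule $\hat\delta$ maps $\hat\theta_e$ measurably to nonnegative population shares that sum to one. Its mean square regret is

$$R_{sq}(\hat\delta,\theta):=\mathbb E_{\theta_e}\Big[\Big(\max_j\theta_{t,j}-\sum_j\hat\delta_j\theta_{t,j}\Big)^2\Big].$$

**Remark 2.1.** Every pair of treatments satisfies the model of KLQ, with half-width $k$ and standard error $\sqrt2\sigma$. Regret depends only on contrasts, so one may equivalently assume $|\theta_{t,j}-\theta_{e,j}|\le k/2$ for all $j$.

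## 3 Minimax optimal rules

**Definition 3.1.** A rule is *minimax optimal* if it minimizes $\sup_{\theta\in\Theta}R_{sq}(\hat\delta,\theta)$ over all rules. Rules that agree almost everywhere are identified.

As in KLQ, we solve a family of subproblems, select the hardest, and verify its solution on all of $\Theta$. Our subproblems consist of $K$ points rather than a line segment.

### 3.1 Slippage subproblem

For $a>0$, let $\Theta_a\subset\Theta$ consist of the $K$ states $\theta_e=a\sigma e_j$, $\theta_t=(a\sigma+k)e_j$, where $e_j$ is the $j$th unit vector. Write $u^\pm:=\max\{\pm u,0\}$ and define

$$\hat\delta_{a,j}:=\left(1-\lambda\exp(-a\hat\theta_{e,j}/\sigma)\right)^+,$$

where $\lambda>0$ is the unique value for which the shares sum to one. Let

$$\rho_K(a):=\mathbb E_{a\sigma e_0}\left[(1-\hat\delta_{a,0})^2\right],\qquad\rho_K(0):=(n/K)^2.$$

This function does not depend on $\sigma$.

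**Lemma 3.1 (Solution of a slippage subproblem).** *The rule $\hat\delta_a$ is the unique Bayes rule for the uniform prior on $\Theta_a$. Its mean square regret at each point of $\Theta_a$ is $\sigma^2(a+\kappa)^2\rho_K(a)$.*

*Proof.* See Appendix A.

**Remark 3.1.** Let $\pi_j$ be the posterior probability that treatment $j$ is best. The marginal value of raising its share is proportional to $\pi_j(1-\delta_j)$. This vanishes at $\delta_j=1$, so the planner always diversifies. It is finite at $\delta_j=0$, so she need not use every treatment. Posterior probabilities $(0.4,0.4,0.2)$, for example, give shares $(0.5,0.5,0)$.

### 3.2 Hardest slippage subproblem

Let

$$a^*\in\arg\max_{a\ge0}\,(a+\kappa)^2\rho_K(a).\tag{3.1}$$

**Lemma 3.2.** *The maximum in (3.1) is attained. Every selection $a^*$ is positive and strictly decreasing in $\kappa$.*

*Proof.* See Appendix A.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. If $K+k/\sigma\ge C_0$, then $\hat\delta_{a^*}$ is the unique minimax optimal rule, the uniform prior on $\Theta_{a^*}$ is least favorable, and*

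$$\min_{\hat\delta}\sup_{\theta\in\Theta}R_{sq}(\hat\delta,\theta)=(a^*\sigma+k)^2\rho_K(a^*).$$

*Proof.* See Appendix A.

**Remark 3.2 (Comparison with KLQ).** For $K=2$, equating the marginal values in Remark 3.1 gives $\delta_j=\pi_j$, and our $a^*$ is $\sqrt2$ times theirs. This calculation uses $1-\delta_0=\delta_1$, which has no analogue for $K\ge3$. In the range of Theorem 3.1, uniqueness implies that no rule with everywhere positive shares is minimax. This excludes every multinomial logit rule.

### 3.3 Number of treatments used

Let $A$ be the set of treatments to which $\hat\delta_{a^*}$ gives a positive share. Let $\phi$ be the standard normal density and $\bar\Phi=1-\Phi$ its upper tail.

**Proposition 3.1.** *Let $K\to\infty$, with the data drawn from a state in $\Theta_{a^*}$.*

*(i) If $\log(1+\kappa)=o(\log K)$, then $a^*\sim\sqrt{2\log K}$ and*

$$P(|A|\ge m)\to\frac1{(m-1)!}\quad(m\ge1),\qquad\mathbb E|A|\to e.$$

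*(ii) If $\kappa/K\to v\in(0,\infty)$, then $|A|/K\to\bar\Phi(z)$ in probability, where $z$ solves $\phi(z)/\bar\Phi(z)-z=v$.*

*Proof.* See Appendix A.

**Remark 3.3.** In case (i), the planner uses exactly two treatments half of the time, and at most three with probability $5/6$, in the limit. By (ii), she uses a positive fraction of a long menu when $k$ is of order $K\sigma$.

## 4 Conclusion

With several treatments, mean square regret leads the planner to form a shortlist and divide the population within it. The logistic rule is the two-treatment case, in which the shortlist must be the whole menu. We conjecture that Theorem 3.1 holds for all $K$ and $k/\sigma$. Unequal standard errors and treatment-specific bounds are also left open.

## A Proofs of main results

We set $\sigma=1$ throughout, and $Z$ denotes a standard normal variable or vector.

### Proof of Lemma 3.1

The posterior probabilities are $\pi_j\propto\exp(a\hat\theta_{e,j})$, and regret in state $j$ is $(a+\kappa)(1-\delta_j)$. The Bayes action therefore minimizes the strictly convex function $\sum_j\pi_j(1-\delta_j)^2$ on the simplex. The Kuhn–Tucker conditions give $\delta_j=(1-\lambda'/\pi_j)^+$ for some $\lambda'>0$. By symmetry, the risk is the same in all $K$ states. ∎

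### Proof of Lemma 3.2

The Bayes risk $\rho_K$ is continuous on $[0,\infty)$, since the likelihoods are continuous in total variation. Moreover,

$$(n/K)^2e^{-a^2}\le\rho_K(a)\le ne^{-a^2/4}.\tag{A.1}$$

The upper bound comes from choosing the treatment with the largest estimate. For the lower bound, put $f_j=e^{aZ_j-a^2/2}$. Cauchy–Schwarz gives $\sum_jf_j(1-\delta_j)^2\ge n^2/\sum_jf_j^{-1}$. Take expectations, divide by $K$ and apply Jensen's inequality. By (A.1), the maximum in (3.1) is attained, and not at zero.

Let $F_a(t):=\mathbb E_{te_0}[(1-\hat\delta_{a,0})^2]$. Its derivative in $t$ is jointly continuous in $(a,t)$. Bayes optimality gives

$$F_{a'}(a')-F_{a'}(a)\le\rho_K(a')-\rho_K(a)\le F_a(a')-F_a(a).$$

Hence $\rho_K'(a)=F_a'(a)$, and

$$2F_{a^*}(a^*)+(a^*+\kappa)F_{a^*}'(a^*)=0.\tag{A.2}$$

For $\kappa'>\kappa$, the ratio $(a+\kappa')/(a+\kappa)$ strictly decreases in $a$, so $a^*$ is nonincreasing in $\kappa$. The decrease is strict because (A.2) determines $\kappa$ from $a^*$. ∎

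### Proof of Theorem 3.1

Write $b=a^*$, $D=\kappa+b$, $V=D^2\rho_K(b)$, $\delta=\hat\delta_b$ and $\mu=\theta_e$. Given $\theta\in\Theta$, relabel so that treatment $0$ is best in the target population. Then

$$0\le\theta_{t,0}-\theta_{t,j}\le d_j:=\kappa+\mu_0-\mu_j\qquad(j\ge1).$$

The distribution of $\delta$ depends on $\mu$ only through the gaps $d=(d_1,\dots,d_n)$. Thus

$$R_{sq}(\delta,\theta)\le R(d):=\mathbb E\Big[\Big(\sum_{j\ge1}d_j\delta_j\Big)^2\Big].$$

Theorem B.1 gives $R(d)\le V$. By Lemma 3.1, every other rule has average risk strictly above $V$ on $\Theta_b$. ∎

### Proof of Proposition 3.1

We use the notation and estimates of Appendix B at $d=D\mathbf 1$. If $bK$ is bounded, then $\kappa\asymp1/b\ge cK$ by Section B.3, Step 1. If $bK\to\infty$, then $D=o(K)$ by (B.13).

(i) Here $bK\to\infty$. Since $b\le L\le\sqrt{2\log K}$, we have $D=K^{o(1)}$. By (B.13), $c/D\le z_*s(z_*)\le\min\{b,\phi(z_*)\}$. Thus $b\ge K^{-o(1)}$, which gives $L\sim\sqrt{2\log K}$, and also $z_*=o(L)$. Hence $b=L-z_*\sim\sqrt{2\log K}$.

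By (B.10), $P(0\in A)\to0$. Let $Z_{(1)}>Z_{(2)}>\cdots$ be the ordered errors of the other treatments. The variables $e^{-b(Z_{(j)}-m_K)}$ converge jointly to the arrival times $\Gamma_j$ of a unit Poisson process (Leadbetter, Lindgren and Rootzén, 1983, Chapters 1–2). So

$$P(|A|\ge m)\to P\Big(\sum_{j<m}(1-\Gamma_j/\Gamma_m)<1\Big).$$

The ratios are ordered independent uniforms, so the limit is the simplex volume $1/(m-1)!$. Finally, (B.9) and (B.10) give $P(i,j\in A)\le C(L/b)^2q_iq_j$ for $i\ne j$. Hence $\mathbb E|A|^2$ is bounded, and the means converge.

(ii) Here $b\asymp1/K$. By Section B.3, Step 2, the common value $z_1$ of $z_1,\dots,z_n$ is bounded, and $|A|/K-\bar\Phi(z_1)\to0$ in probability. The shares sum to one, so $bK\,\mathbb E(Z-z_1)^+\to1$. By (B.4), $b\kappa\bar\Phi(z_1)\to1$. Dividing gives $\phi(z_1)/\bar\Phi(z_1)-z_1\to v$, and the left side is strictly decreasing in $z_1$. ∎

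## B Additional technical results

**Theorem B.1.** *If $K+\kappa$ is sufficiently large, then $R(d)\le R(D\mathbf 1)=V$ for all $d\in[0,\infty)^n$.*

Otherwise the inequality fails along a sequence with $K+\kappa\to\infty$. Passing to a subsequence, one of three cases holds:

- $K$ is fixed (Section B.2);
- $K\to\infty$ and $bK$ is bounded (Section B.3);
- $K\to\infty$ and $bK\to\infty$ (Section B.4).

In each case we show that the inequality eventually holds. The positive constants $c,C$ may change from line to line, but do not vary along the sequence.

We use two standard inequalities (Boucheron, Lugosi and Massart, 2013, Chapters 2 and 5). By Gaussian concentration, a $1$-Lipschitz function $f(Z)$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$. By Harris's inequality, an increasing and a decreasing function of independent variables have nonpositive covariance.

### B.1 Preliminaries

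Write $Y=\mu+Z$ for the data, and put

$$\psi(u)=1-e^{-bu^+},\qquad S(t)=\sum_j\psi(Y_j-t).$$

Then $\delta_j=\psi(Y_j-\tau)$, where the *threshold* $\tau$ solves $S(\tau)=1$. Let $x_j=1-\delta_j$, $1_j=\mathbf 1\{j\in A\}$ and $N=\sum_jx_j1_j=|A|-1\ge1$. Almost everywhere, for $i\neq j$,

$$\partial_j\tau=\frac{x_j1_j}N,\qquad-\partial_j\delta_i=w_{ij}:=\frac{bx_ix_j1_i1_j}N,\qquad\partial_i\delta_i=\sum_{j\ne i}w_{ij}.\tag{B.1}$$

In the Euclidean norm, $\tau$ is thus $1$-Lipschitz and $\delta$ is $b$-Lipschitz. For $j\in A\setminus\{0\}$, the definition of $\delta$ gives

$$d_j\le\kappa+Z_j-Z_0+b^{-1}\log(x_j/x_0).\tag{B.2}$$

If $f$ changes sign when $Y_i$ and $Y_j$ are exchanged, a change of variables gives

$$\mathbb Ef=\mathbb E\left[f\tanh\big((\mu_j-\mu_i)(Y_j-Y_i)/2\big)\right].\tag{B.3}$$

At $d=(\kappa+a)\mathbf 1$, we have $R=(\kappa+a)^2F(a)$ with $F(a)=\mathbb Ex_0^2$. Put $\gamma=(1-x_0/N)1_0$, so that $\partial_0x_0=-bx_0\gamma$, and put $\bar\gamma(a)=\mathbb E[x_0^2\gamma]/F(a)$. Then $a>-\kappa$ is a critical point of $(\kappa+a)^2F(a)$ exactly when

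$$b(\kappa+a)\bar\gamma(a)=1.\tag{B.4}$$

By (A.2), this holds at $a=b$.

Let $s(z)=\mathbb E\psi(Z-z)$. Then

$$z\le-s'(z)/s(z)\le z^++2.\tag{B.5}$$

Indeed, the middle term is the mean of $Z$ under the weight $\psi(Z-z)$. For $z\ge0$, the law of $Z-z$ under this weight is dominated in likelihood ratio by the density proportional to $ue^{-zu-u^2/2}$ on $u>0$, since $\psi(u)/u$ decreases. For $z<0$, the law of $Z$ is dominated by that for $z=0$. So $(Z-z^+)^+$ has bounded second moment and mean at most $2$, and its mean is at most $2/z$ if $z>0$. The same statements hold for $\bar\Phi$ and the weight $\mathbf 1\{Z>z\}$.

A superscript $T$ means that the treatments in $T$ have been deleted. Deletion lowers the threshold, so $\delta_j\le\psi(Y_j-\tau^T)$. The share that $i$ takes from $j$ is $\Delta_{ij}:=\delta_j^{\{i\}}-\delta_j\ge0$, and $\sum_{j\ne i}\Delta_{ij}=\delta_i$.

By Cauchy–Schwarz,

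$$R(d)\le\bar R(d):=\sum_{j\ge1}d_j^2p_j,\qquad p_j:=\mathbb E[x_0\delta_j],$$

with equality when all gaps are equal. Since $\delta_j\le e^{b(Y_j-Y_0)}$, both functions extend continuously to $[0,\infty]^n$, where an infinite gap means deletion. With $d_0:=0$, the *contribution* of $i$, defined as $\bar R$ minus its value after deleting $i$, is

$$\mathcal C_i=\sum_{j\ne i}(d_i^2-d_j^2)\mathbb E[x_0\Delta_{ij}]+\mathbb E\Big[\Delta_{i0}\sum_{j\ne i}d_j^2\delta_j^{\{i\}}\Big].\tag{B.6}$$

A deleted treatment contributes positively if restored at the largest finite gap. Every maximizer of $\bar R$ is therefore finite.

Put $W_{hj}=\mathbb E[x_0w_{hj}]$ and $\gamma_h=\mathbb E[x_0\gamma\delta_h]/p_h$.

**Lemma B.1.** *Let $d$ maximize $\bar R$, with largest gap $d_i$ and smallest gap $d_l$. Suppose $\eta:=d_i-d_l>0$. Define*

$$\omega=\sum_{j\notin\{0,i,l\}}\min\left\{\frac{W_{ij}}{p_i},\frac{W_{lj}}{p_l}\right\},\qquad Q=\frac{W_{l0}/p_l}{W_{i0}/p_i}.$$

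*Then*

$$\eta(\omega-2/d_i)\le2(Q-1)^+,\tag{B.7}$$

$$W_{i0}/p_i\ge b\gamma_i,\qquad d_l/d_i^2\le W_{l0}/p_l\le b\gamma_l.\tag{B.8}$$

*Proof.* By (B.1),

$$\frac{\partial\bar R}{\partial d_h}=2d_hp_h-\sum_{j\ne h}(d_h^2-d_j^2)W_{hj}-\mathbb E\Big[w_{h0}\sum_jd_j^2\delta_j\Big].$$

This is nonnegative for $h=i$ and nonpositive for $h=l$. Since $d_l^2x_0\le\sum_jd_j^2\delta_j\le d_i^2x_0$,

$$\begin{aligned}
\sum_{j\ne0,i}(d_i^2-d_j^2)W_{ij}/p_i+(d_i^2+d_l^2)W_{i0}/p_i&\le2d_i,\\
2d_l+\sum_{j\ne0,l}(d_j^2-d_l^2)W_{lj}/p_l&\le(d_i^2+d_l^2)W_{l0}/p_l.
\end{aligned}$$

Adding, and using the first line again, gives $\eta d_i\omega\le2\eta+2d_i(Q-1)^+$. The second line gives the lower bound on $W_{l0}$. Finally,

$$W_{h0}-b\gamma_hp_h=\sum_{j\ge1}\mathbb E\left[\frac{bx_01_01_h1_j}N(\delta_j-\delta_h)\right].$$

By (B.3), each term is nonnegative for $h=i$ and nonpositive for $h=l$. ∎

### B.2 A fixed number of treatments

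Here $\kappa\to\infty$. The inequality $V\ge\kappa^2\rho_K(0)$ and (A.1) show that $b$ is bounded. Lemma 3.1 gives $\rho_K(a)<\rho_K(0)$ for $a>0$, so $b\to0$. At $d=D\mathbf 1$, the shares then tend to $1/K$, and (B.4) gives $bD\to\beta:=K/n$.

Put $u=bd$, and locate the means so that $bY_0=-b\kappa+bZ_0$ and $bY_j=-u_j+bZ_j$. The bound $\delta_j\le e^{b(Y_j-Y_0)}$ controls large coordinates. Hence $b^2R(u/b)$ converges uniformly on $[0,\infty]^n$ to $r(u)^2$, where $r(u)=\sum_{j\ge1}u_j\delta_j$ is evaluated at $bY=(-\beta,-u)$. As in (B.2),

$$r(u)\le\varphi(\delta):=x_0(\beta-\log x_0)+\sum_{j\ge1}\delta_j\log(1-\delta_j),$$

with equality when all shares are positive. The function $\varphi$ has a negative definite Hessian, and its partial derivatives coincide at $\delta=\mathbf 1/K$. That allocation occurs only at $u=\beta\mathbf 1$, where $u\mapsto\delta$ is a local diffeomorphism by (B.1). So $\beta\mathbf 1$ is the unique maximizer of $r^2$, and the Hessian there is negative definite.

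The shares are bounded functions of $bY$ and are smooth near $-\beta\mathbf 1$. Gaussian smoothing with variance $b^2\to0$ therefore gives convergence in $C^2$ near $u=\beta\mathbf 1$. Eventually $b^2R(u/b)$ is strictly concave on a fixed ball around $\beta\mathbf 1$ that contains all its maximizers. This ball also contains $bD\mathbf 1$, which is a critical point by (A.2) and symmetry. Thus $D\mathbf 1$ maximizes $R$. ∎

### B.3 Many treatments, $bK$ bounded

Let $\Lambda=1/(bK)\ge c$.

**Step 1: the shares are spread out.** At $d=D\mathbf 1$, we have $|\delta-\mathbf 1/K|\le b(|Z|+b)$, so $\mathbb E|\delta|^2\le C/K$. Since $|A|\ge|\delta|^{-2}$, it follows that $\mathbb E|A|\ge cK$, and that $N\to\infty$ and $x_0\to1$ in probability. By (B.3), $P(0\in A)\ge\mathbb E|A|/K$. Thus $\bar\gamma(b)\ge c$, and $\beta:=bD\in[1,C]$ by (B.4).

Now let $d$ maximize $\bar R$, and put $H=K\mathbb E|\delta|^2$ and $u=\beta-\log x_0\ge1$. For $j\in A\setminus\{0\}$, (B.2) gives $bd_j\le u-\delta_j+b|Z_j-Z_0|$. Since $x_0u\le\beta-\delta_0^2/2$,

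$$x_0\sum_{j\ge1}\delta_j(u-\delta_j)^2\le(x_0u)^2-x_0\sum_{j\ge1}\delta_j^2\le\beta^2-|\delta|^2/8.$$

Also $\mathbb E\sum_j\delta_j(Z_j-Z_0)^2\le C\sqrt H$ by Cauchy–Schwarz. Minkowski's inequality and $\bar R\ge\kappa^2\rho_K(0)$ yield

$$\beta-C/K\le b\sqrt{\bar R}\le\beta-cH/K+CbH^{1/4}.$$

Hence $H\le C$. By the Lipschitz property, the noiseless allocation $\bar\delta=\delta(\mu)$ satisfies $|\bar\delta|^2\le C/K$.

**Step 2: the threshold concentrates.** Consider any $\mu$ with $|\bar\delta|^2\le C/K$. The ball $\mathcal B=\{|Z|\le2\sqrt K\}$ has probability at least $1-e^{-cK}$. On it, $|\delta|^2\le C/K$, so $N\ge cK$ and $|\nabla\tau|^2\le1/N\le C/K$.

Apply Gaussian concentration to a Lipschitz extension of $\tau$ from $\mathcal B$. After a common shift of the means, and with $\epsilon=K^{-1/4}$, the event

$$\mathcal E=\mathcal B\cap\{|\tau|\le\epsilon\}$$

has probability at least $1-Ce^{-c\sqrt K}$. Moreover, $|\tau|\le C$ on $\mathcal B$. Since $\tau$ is globally $1$-Lipschitz, $\mathbb E\tau^2\to0$.

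Write $z_j=-\mu_j$. Since $\max_j\bar\delta_j\to0$, we have $\max_jbz_j^-\to0$. By Cauchy–Schwarz, $G=\{j\ge1:\bar\delta_j\ge1/(4K)\}$ has at least $cK$ elements. Each has $z_j\le C-\Lambda/4$.

Return to the maximizer, where $d_j=\kappa-z_0+z_j$. As $z_j\le Z_j-\tau$ for $j\in A$,

$$\kappa/2\le\sqrt{\bar R}\le(\kappa-z_0)^++C\sqrt{\log K}.$$

Therefore $c/b\le d_j\le C/b+z_j^+$ for all $j\ge1$.

**Step 3: no treatment is far behind.** Put $\lambda=\log K$, and suppose that the treatment $i$ with the largest gap has $z_i>2\lambda$. Deleting treatments with $z_j\ge\lambda$ leaves $\bar\delta$ unchanged. For such deletions $|\tau^T|\le C$ on $\mathcal B$, and so $\mathbb Ee^{2\lambda|\tau^T|}\le e^{C\lambda}$. Both $s(z)/b$ and $\bar\Phi(z)$ are at most $e^{\lambda^2/2-\lambda z}$. Using $1/b=\Lambda e^\lambda$, we obtain

$$\mathcal C_i\le2d_i^2\,\mathbb Es(z_i+\tau^{\{i\}})\le\Lambda e^{C\lambda-3\lambda^2/2}.$$

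Now move $i$ to $z_i=\lambda$. Since $\Delta_{ij}\le\psi(Y_i-\tau^T)\mathbf 1\{Y_j>\tau^T\}$ for $T=\{i,j\}$, the negative terms in (B.6) have total size at most

$$\sum_{j\ge1:\,z_j>\lambda}z_j^2e^{C\lambda-\lambda z_j}\le e^{C\lambda-\lambda^2}.$$

For one $j\in G$, we have $d_i^2-d_j^2\ge c\Lambda/b$. On $\mathcal B\cap\{Y_i>C+1,Y_j>C\}$, integrating $w_{ij}$ over the last unit of $Y_i$ gives $x_0\Delta_{ij}\ge cb/K$. This term of (B.6) is thus at least $\Lambda e^{-C\lambda-\lambda^2/2}$. The move increases $\bar R$, a contradiction.

**Step 4: all gaps are equal.** Suppose $\eta>0$ in Lemma B.1, and let $h\in\{i,l\}$. On $\mathcal E$, the share $\delta_h$ lies between $\psi(Y_h-\epsilon)$ and $\psi(Y_h+\epsilon)$. By (B.5) and Step 3, both have mean $(1+o(1))s(z_h)$. The complement of $\mathcal E$ is negligible by Cauchy–Schwarz, because

$$\|\delta_h\|_2\le Cb(1+z_h^-),\qquad c\bar\Phi(z_h+1)\le\frac{s(z_h)}{b(1+z_h^-)}\le C\bar\Phi(z_h).$$

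Consequently $p_h\sim s(z_h)$ and $\gamma_h=\bar\Phi(z_0)+o(1)$. By (B.8), $\gamma_l\ge c$, and hence $\gamma_i\ge c$.

For $j\in G$, the event $\mathcal E\cap\{Y_h,Y_j>\epsilon\}$ gives $W_{hj}\ge c(b/K)\bar\Phi(z_h)$. Since $z_l\le C$, we have $p_l\asymp b(1+z_l^-)\to0$. Thus $\omega-2/d_i\ge cb/p_l$.

Put $\vartheta=\tanh(\eta(Y_l-Y_i)/2)$, $X=(\delta_l-\delta_i)\vartheta$ and $X^\circ=(\psi(Y_l)-\psi(Y_i))\vartheta$. By (B.3),

$$p_l(\gamma_l-\gamma_i)=\mathbb E[x_0(\gamma-\gamma_i)X].$$

The function $\psi$ is $b$-Lipschitz, and $|\vartheta|\le\min\{1,\eta|Y_l-Y_i|\}$. Hence $\|X^\circ\|_2\le Cb\eta$ and $\mathbb E|X-X^\circ|\le Cb\eta\|\tau\|_2$. Also,

$$x_0(\gamma-\gamma_i)-\big(\mathbf 1\{Y_0>0\}-\bar\Phi(z_0)\big)\to0\quad\text{in mean square}.$$

The bracket is centered and independent of $X^\circ$. Therefore $\gamma_l-\gamma_i=o(b\eta/p_l)$. As $Q\le\gamma_l/\gamma_i$, this contradicts (B.7).

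**Step 5: the common gap is $D$.** Suppose it is $\kappa+a'$ with $a'\ne b$. Both $a'$ and $b$ satisfy (B.4), and both gaps are of order $1/b$. So $\bar\gamma'(a)\le-cb$ at some intermediate $a$. Step 2 applies there, because $\bar\delta_0$ is monotone in $a$ and $|\bar\delta|^2\le\bar\delta_0^2+1/n$.

Let $n_A=|A\setminus\{0\}|$. The function $\gamma+1/n_A$ equals $1/n_A\le1/2$ when $0\notin A$, and $1+\delta_0/n_A$ otherwise. It is nondecreasing in $Y_0$, with a jump of at least $1/2$ at $Y_0=\tau^{\{0\}}$. The function $1/n_A$ is nondecreasing too. Integration by parts in $Z_0$ gives

$$\begin{aligned}
F\bar\gamma'&=\mathbb E[Z_0x_0^2(\gamma-\bar\gamma)]\\
&\ge\tfrac12\mathbb E\phi(z_0+\tau^{\{0\}})-2b\,\mathbb E[x_0^2(\gamma-\bar\gamma)^2]-\mathbb E[Z_0/n_A].
\end{aligned}$$

We pass to subsequences. If $z_0$ is bounded, the first term is at least $c$, since $\tau^{\{0\}}=\tau$ on $\mathcal E\cap\{Y_0<-\epsilon\}$. If $|z_0|\to\infty$, then $\gamma$ is asymptotically constant and the second term is $o(b)$.

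It remains to show that the standard deviation of $1/n_A$ is $o(b)$. If $\Lambda$ is bounded, this follows from Step 2: $n_A/K-\bar\Phi(z_1)\to0$ in probability, and $n_A\ge cK$ on $\mathcal B$. If $\Lambda\to\infty$, use $\bar\delta_1\ge1/(2K)$ and the Lipschitz property to get $n-n_A\le4K^2b^2|Z|^2$. Since $1/n_A\le2|\delta|^2\le C/K+4b^2|Z|^2$,

$$\|1/n_A-1/n\|_2\le Cb/\Lambda.$$

In every case $\bar\gamma'(a)\ge-o(b)$, a contradiction. ∎

### B.4 Many treatments, $bK\to\infty$

Define $L$ by $ns(L)=1/4$. For fixed $z$, $s(z)$ is at least a constant multiple of $\min\{1,b\}$, so $L\to\infty$.

**Step 1: $z_*:=L-b\to\infty$.** Only $b\ge1$ needs an argument. Then $L=m_K+O(1)$, where $n\bar\Phi(m_K)=1$. The two largest of $n$ independent standard normals are $m_K+o_P(1)$.

For fixed $u$, it follows that $\rho_K(m_K-u)\to\Phi(u)$. The upper bound comes from choosing the largest estimate. For the lower bound, note that $\hat\delta_{a,0}=0$ when $Y_0$ trails two other estimates by more than $(\log2)/a$. Thus $V\ge(1-o(1))(\kappa+m_K)^2$.

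If $b\ge m_K-u$ along a subsequence, the same upper bound gives $\rho_K(b)\le\Phi(u)+o(1)$, which forces $b\ge(1+c)m_K$. Then $\rho_K(b)\to0$, which forces $b/m_K\to\infty$. This contradicts the upper bound in (A.1).

**Step 2: estimates for regular configurations.** Write $z_j=-\mu_j$, $s_j=s(z_j)$ and

$$q_j=s(\min\{z_j,L\})\,e^{-L(z_j-L)^+}.$$

For $z\le2L$, we have $s(z)\ge\psi(1/L)\bar\Phi(z+1/L)\ge c(b/L)\bar\Phi(z)$, since $b\le L$. For $z>0$, we have $s(z)\le b\bar\Phi(z)/z$. By (B.5), $q_j\asymp s_j$ when $z_j\le L+C$, and for all $u\ge0$,

$$s(z_j-u)\le q_je^{2Lu},\qquad\bar\Phi(z_j-u)\le C(L/b)q_je^{2Lu}.\tag{B.9}$$

We use two regularity conditions:

- (H1) $\sum_{j\ge1}s_j\to1/4$, and those $j\ge1$ with $z_j<L/2$ contribute at most $C/L$ to this sum.
- (H2) $z_0\to\infty$, $z_0\le L+C$ and $s_0\le C/L$.

Let $|T|\le2$. Under (H1), for every fixed $\lambda>0$,

$$\mathbb Ee^{\lambda L(\tau^T)^-}\le C_\lambda,\qquad cs_j\le\mathbb E\delta_j\le Cq_j,\tag{B.10}$$

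where the lower bound for $j\ge1$ also assumes (H2). To see the first claim, note that $\mathbb ES^T(-u)\ge e^{Lu/4}/5$ for $0\le u\le L/4$. The summands lie in $[0,1]$, so

$$P(\tau^T\le-u)=P(S^T(-u)\le1)\le\exp(1-e^{Lu/4}/10).$$

On $\{\tau^T<-L/4\}$, use Cauchy–Schwarz and the concentration bound $\mathbb Ee^{2\lambda L(\tau^T)^-}\le e^{CL^2}$. The upper bound on $\mathbb E\delta_j$ now follows from (B.9). For the lower bound, $\delta_j\ge\psi(Y_j)/2$ on $\{S^{\{j\}}(0)\le1/2\}$. This event is independent of $Y_j$ and has probability at least $1/2-o(1)$ by Markov's inequality.

Under (H1) and (H2), we also have

$$p_h\ge cs_h\quad(h\ge1),\qquad\mathbb E\Delta_{ij}\le Cq_iq_j\quad(i\ne j).\tag{B.11}$$

For the first claim, intersect the preceding event with $\{Y_0<\tau^{\{h\}}\}$, whose probability tends to one.

For the second, put $T=\{i,j\}$, $\delta_h^\circ=\psi(Y_h-\tau^T)$, $\nu=\#\{h\notin T:Y_h>0\}$ and

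$$J=\mathbf 1\{S^T(0)>1/2\}+2/(1+\nu).$$

We claim that

$$\Delta_{ij}\le\delta_i^\circ\left(4\delta_j^\circ+J\,\mathbf 1\{Y_j>\tau^T\}\right).\tag{B.12}$$

Since $\Delta_{ij}\le\min\{\delta_i^\circ,\delta_j^\circ\}$, we may assume $\delta_i^\circ+\delta_j^\circ<1/2$ and $S^T(0)\le1/2$. Then $\tau<0$. As $Y_i$ rises to its value, the $\nu$ treatments stay in $A$. By (B.1), $j$ supplies a fraction at most $1/\max\{1,\nu\}$ of each increase in $\delta_i$. This proves (B.12).

The variance of $\psi(Y_h)$ is at most $Cbs_h/L$ if $z_h\ge L/2$, and at most $Cbs_h$ otherwise. For $z_h\ge0$ this follows from the moment bounds after (B.5). For $z_h<0$ it follows from $\operatorname{Var}\psi(Y_h)\le\min\{1,b^2\}$. Chebyshev's inequality gives $P(S^T(0)>1/2)\le Cb/L$. Also $\mathbb E\nu\ge cL/b$, so

$$\mathbb E(1+\nu)^{-2}\le2\int_0^1(1-x)\,\mathbb Ex^\nu\,dx\le2(\mathbb E\nu)^{-2}\le C(b/L)^2.$$

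By Harris's inequality and Cauchy–Schwarz, $\mathbb E[Jf]\le C(b/L)\|f\|_2$ for nonnegative decreasing functions $f$ of $(Y_h)_{h\notin T}$. Integrating (B.12) over $Y_i,Y_j$ and using (B.9) and (B.10) completes the proof of (B.11).

**Step 3: equal gaps.** At $d=(\kappa+a)\mathbf 1$, take $z_j=L$ for $j\ge1$ and $z_0=L-a$. Then (H1) holds. Suppose $z_0=z_*+O(1)$.

The weight $1-x_0^2$ lies in $[\delta_0,2\delta_0]$ and vanishes unless $Z_0\ge z_0-(\tau^{\{0\}})^-$. By (B.5), (B.9) and (B.10), its mean is of order $s_0$, and the mean of $Z_0$ under it is of order $z_0$. Therefore

$$-F'=\mathbb E[Z_0(1-x_0^2)]\asymp z_0s_0,\qquad-F''=\mathbb E[(Z_0^2-1)(1-x_0^2)]>0.$$

So $(\kappa+a)^2F(a)$ is strictly log-concave for $a=b+O(1)$, and $b$ maximizes it there. Condition (A.2) gives

$$Dz_*s(z_*)\asymp1.\tag{B.13}$$

Since $z_*s(z_*)\le\min\{b,z_*\}\bar\Phi(z_*)$, we obtain

$$bD\to\infty,\qquad D\ge\max\{b,z_*\}\ge L/2,\qquad V\ge D^2-CD.$$

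**Step 4: every maximizer of $\bar R$ is regular.** In this step, primes on $\tau$, $\delta$ and $S$ mean that treatment $0$ is deleted, and $j$ ranges over $1,\dots,n$. Put

$$\hat\tau=\max\Big\{\tau',\ \max_jY_j-2/b\Big\},\qquad u_j=\hat\tau-\mu_j-L.$$

When $\tau\ge\hat\tau$, the treatment $j$ with the largest $Y_j$ has $x_j\ge e^{-2}$, so $\partial_0\tau\le8/9$. Hence $x_0\le\exp(-b(Y_0-\hat\tau)^+/9)$, and

$$\mathbb E[x_0\mid Y_1,\dots,Y_n]\le\bar x(\hat\tau-\mu_0),\qquad\bar x(\zeta):=\mathbb Ee^{-b(Z-\zeta)^+/9}.$$

The function $\bar x$ is log-concave, as a convolution of log-concave functions, and $1-\bar x\ge s/9$. By (B.5) and (B.13), its derivative at $z_*-1$ is at least $cz_*e^{z_*}s(z_*)\ge4/D$. Thus

$$\bar x(\zeta)\le\exp\left(-4(z_*-1-\zeta)^+/D\right).\tag{B.14}$$

With $\zeta=\hat\tau-\mu_0$, we have $d_j=D+1+u_j+(z_*-1-\zeta)$. Also $(B+h)^2e^{-4h/D}\le B^2$ for $h\ge0$ and $B\ge D/2$. Since $\delta_j\le\delta_j'$,

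$$D^2-CD\le\bar R\le\mathbb E\sum_j\delta_j'\big(D+1+\max\{u_j,-D/2\}\big)^2.$$

Put $U=\sum_j\delta_j'\min\{u_j^-,D/2\}$ and $\chi(u)=3u^++(u^+)^2/D$. Expanding the square gives

$$\mathbb EU\le C+\mathbb E\sum_j\delta_j'\chi(u_j).\tag{B.15}$$

To bound the last sum, let $v_j=(Z_j-L)^+$ and $\xi=\sum_j\psi(v_j)(v_j+v_j^2)$. Then $\mathbb E\xi\le Cns(L)\le C$.

If $\hat\tau=\tau'$, each nonzero term has $0<Y_j-\tau'<v_j$ and $u_j\le v_j$. The sum is then at most $3\xi$.

Otherwise put $y=b(\hat\tau-\tau')>0$, and let $m$ maximize $Y_j$. The treatments other than $m$ hold total share $e^{-2-y}$. By the previous argument, their terms sum to at most

$$6\xi+e^{-2-y}\left(\frac{3y}b+\frac{2y^2}{b^2D}\right)\le6\xi+\frac{0.2}b.$$

As $u_m=Z_m-L-2/b$, the term for $m$ is at most $C\xi$. If $v_m\ge1/b$, then $1/b\le2\xi$. If not, then $u_m\le-1/b$ and $U\ge0.8/b$.

In all cases the sum is at most $C\xi+U/2$. So (B.15) gives $\mathbb EU\le C$.

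Now shift the means so that $\sum_js_j=1/4$. With probability at least $1/2$, independently of $Y_j$, the other terms of $S'(0)$ sum to at most $1/2$. On that event $\delta_j'\ge\psi(Y_j)/2$ and $\hat\tau\le Y_j^+$. If in addition $\psi(Y_j)\le1/2$, then $\hat\tau\le0$. There are two cases.

- If $z_j>-1$, the event $\{Z_j\le z_j+5\}$ carries at least half of the weight $\psi(Y_j)$, and on it $u_j\le z_j+5-L$.
- If $z_j\le-1$, then $\psi(-z_j)\le2s_j\le1/2$, and $s_j\le4\psi(-z_j/2)$ by concavity. On $\{-1/2\le Z_j\le0\}$ we thus have $\psi(Y_j)\ge s_j/4$ and $u_j\le z_j-L$.

It follows that

$$\sum_js_j\min\{(L-z_j)^+,D\}\le C+C\,\mathbb EU\le C.\tag{B.16}$$

This gives (H1).

Put $h=z_*-z_0$, so that $d_j=D+h+z_j-L$. By (B.10) and Minkowski's inequality,

$$D-C\le\sqrt{\bar R}\le(D+h)^+(\mathbb Ex_0^2)^{1/2}+C.$$

The variable $\hat\tau$ is $1$-Lipschitz and has a nonpositive median. So (B.14) gives $\mathbb Ex_0^2\le\min\{1,e^{(C-4h)/D}\}$. Since $D+h\le De^{h/D}$, we conclude that $|h|\le C$. The display then gives $\mathbb E\delta_0\le C/D$, and hence $q_0\asymp s_0\le C/D$. This gives (H2).

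Finally, $d_j\ge0$ implies $L-z_j\le D+C$. The truncation at $D$ in (B.16) can therefore be dropped.

**Step 5: $z_j=L+O(1)$ for all $j\ge1$.** Let $i$ have the largest gap, and suppose $z_i>L+2$. By (B.6), (B.11) and (B.16),

$$\mathcal C_i\le Cq_i\left(d_i(z_i-L)+d_i^2q_0\right)\le CD(z_i-L)^2q_i\le CDs(L)e^{-2L}.$$

Move $i$ to $z_i=L+1$. This preserves (H1) and (H2). Now $d_i^2-d_j^2\ge D/3$ if $j=0$ or $z_j\le L+1/2$. Since $\sum_{j\ne i}\mathbb E[x_0\Delta_{ij}]=p_i$, the new contribution is at least

$$\frac D3p_i-CDq_i\sum_{j\ge1:\,z_j>L+1/2}(z_j-L)^2q_j\ge cDs(L)e^{-L}.$$

This contradicts maximality, so $z_i\le L+2$.

Let $l$ have the smallest gap, so that $z_l\le L$. Since $\mathcal C_l\ge0$,

$$\sum_{j\ne0,l}(d_j^2-d_l^2)\mathbb E[x_0\Delta_{lj}]\le2d_i^2\,\mathbb E\Delta_{l0}\le CDq_l.$$

By (B.16), treatment $0$ and those with $z_j<L-M$ have $\sum q_j\le C/M+o(1)$. For a large constant $M$, (B.11) shows that the remaining treatments have $\sum\mathbb E[x_0\Delta_{lj}]\ge cq_l$. Each of them has $d_j^2-d_l^2\ge(D/2)(L-M-z_l)^+$. Thus $z_l\ge L-C$.

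**Step 6: all gaps are equal.** Suppose $\eta>0$ in Lemma B.1. By Step 5, $\eta\le C$. We show that $\omega\ge cL$ and $Q\le e^{C\eta}$, which contradicts (B.7).

For distinct $h,j\ge1$, let $T=\{h,j\}$. By (B.9), (B.10) and Markov's inequality, there are constants $M,M'$ such that, with probability at least $1/4$,

$$S^T(0)\le\tfrac12,\qquad\tau^T\ge-\frac ML,\qquad Y_0<-1,\qquad\#\{m\notin T:Y_m>-M/L\}\le\frac{M'L}b.$$

Independently, $Y_h$ and $Y_j$ both lie in $(0,1/(4L))$ with probability at least $c(L/b)^2s_hs_j$. On the intersection, $\tau\le0$, $x_0=1$, $x_h,x_j\ge c$ and $N\le CL/b$. So $W_{hj}\ge cLs_hs_j$. As $p_h\asymp s_h$, we get $\omega\ge cL$.

To bound $Q$, put

$$g_h:=-\frac{\partial p_h}{\partial\mu_0}=W_{h0}+b\gamma_hp_h.$$

By (B.8), $Q\le(g_l/p_l)/(g_i/p_i)$. We have $g_h=\mathbb E[Z_0X_h]$, where

$$X_h=\delta_h^{\{0\}}-x_0\delta_h=\Delta_{0h}+\delta_0\delta_h$$

is nondecreasing in $Y_0$. Let $T=\{0,h\}$ and $m\notin T$. Repeat the integration of (B.12), now using the moment bounds after (B.5). Since $(\tau^T)^-$ and $Z_m^-$ are decreasing, this gives

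$$\mathbb E[(\tau^T)^-X_h]\le Cs_0s_h,\qquad\mathbb E[(Y_h^++Z_m^-)Z_0^+X_h]\le Cz_0s_0s_h.\tag{B.17}$$

On $\{S^T(0)\le1/2,\ 0<Y_h<1/(4L)\}$, we have $X_h\ge\delta_0\delta_h^{\{0\}}\ge\psi(Y_0)\psi(Y_h)/4$. Thus $\mathbb EX_h\ge cs_0s_h$. Since $X_h>0$ requires $Z_0\ge z_0-(\tau^T)^-$, and $z_0\to\infty$, we obtain $g_h\ge cz_0s_0s_h$.

Now raise $\mu_i$ and lower $\mu_l$ by $t\in[0,\eta]$. The preceding estimates hold uniformly along this path. At its end the two treatments have exchanged roles. The conditional mean of $Z_0X_i$ given $Y_1,\dots,Y_n$ is nonnegative, so (B.17) gives

$$\frac{dg_i}{dt}=\mathbb E[(z_i+Y_i-Z_l)Z_0X_i]\le(z_i+C)g_i.$$

By (B.9)–(B.11),

$$\frac{dp_i}{dt}=\mathbb E[(z_i+Y_i-Z_l)x_0\delta_i]\ge z_ip_i-\mathbb E\left[\big((\tau^{\{i\}})^-+Z_l^+\big)\delta_i\right]\ge(z_i-C)p_i.$$

Integrating the derivative of $\log(g_i/p_i)$ gives $Q\le e^{C\eta}$, as required.

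Every maximizer of $\bar R$ therefore has $z_j=L$ for $j\ge1$ and $z_0=z_*+O(1)$. By Step 3, it is $D\mathbf 1$. This completes the proof of Theorem B.1. ∎

## References

Bechhofer, R. E. (1954): "A single-sample multiple decision procedure for ranking means of normal populations with known variances," *Annals of Mathematical Statistics*, 25, 16–39.

Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Chen, H. and P. Guggenberger (2025): "A note on minimax regret rules with multiple treatments in finite samples," *Econometric Theory*.

Guggenberger, P. and J. Huang (2025): "On the numerical approximation of minimax regret rules via fictitious play," arXiv:2503.10932.

Kitagawa, T., S. Lee and C. Qiu (2022): "Treatment choice with nonlinear regret," arXiv:2205.08586.

Kitagawa, T., S. Lee and C. Qiu (2023): "Treatment choice, mean square regret and partial identification," arXiv:2310.06242.

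Leadbetter, M. R., G. Lindgren and H. Rootzén (1983): *Extremes and Related Properties of Random Sequences and Processes*, Springer.

Manski, C. F. (2004): "Statistical treatment rules for heterogeneous populations," *Econometrica*, 72, 1221–1246.

Martins, A. F. T. and R. F. Astudillo (2016): "From softmax to sparsemax: A sparse model of attention and multi-label classification," *International Conference on Machine Learning*.

Masten, M. A. (2023): "Minimax-regret treatment rules with many treatments," *Japanese Economic Review*, 74, 501–537.

Montiel Olea, J. L., C. Qiu and J. Stoye (2023): "Decision theory for treatment choice problems with partial identification," arXiv:2312.17623.

Montiel Olea, J. L., C. Qiu and J. Stoye (2026): "Local asymptotics for treatment choice with partial identification," arXiv:2608.09027.

Paulson, E. (1952): "An optimum solution to the k-sample slippage problem for the normal distribution," *Annals of Mathematical Statistics*, 23, 610–616.

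Stoye, J. (2007): "Minimax regret treatment choice with incomplete data and many treatments," *Econometric Theory*, 23, 190–199.

Stoye, J. (2012): "Minimax regret treatment choice with covariates or with limited validity of experiments," *Journal of Econometrics*, 166, 138–156.

Yata, K. (2021): "Optimal decision rules under partial identification," arXiv:2111.04926.
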